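# A sample size threshold for posterior simulation in the Bayesian multivariate regression model with Student t errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be the posterior obtained when a linear regression model with $n$ observations, $d$ responses, $k$ covariates and Student's $t$ errors on $\nu$ degrees of freedom is given the standard non-informative prior. Roy and Hobert (2009) showed how to draw exactly from $\pi$ when $n=d+k$, and remarked that no efficient exact method seems to exist for larger $n$. We study where the boundary really lies. Suppose that $d+k\le n\le d+k+\nu-2$ and that the combined matrix of covariates and responses has full column rank. Then an exact draw can be made with an expected number of real-number operations that is polynomial in $n$ and $\nu$. Moreover, the data augmentation (DA) and Haar PX-DA algorithms have spectral gap at least $2^{-13}n^{-2}$, whatever the data. In the other direction, fix a rational $\nu>0$ and an integer $m\ge\max\{\nu,5\}$, and let $d$ and $k$ grow. Unless NP = RP, no polynomial-time algorithm samples from $\pi$, even approximately, for all data sets with $n=d+k+m$. The same holds when $m=\nu-1\ge18$. Thus, for every integer $\nu\ge19$, and assuming NP $\ne$ RP, the worst-case computational threshold is exactly $n=d+k+\nu-2$.

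*Key words and phrases.* Computational complexity, Data augmentation algorithm, Exact sampling, Log-concavity, Robust multivariate regression, Spectral gap

## 1 Introduction

Consider the regression model
$$y_i=\beta^Tx_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with responses $y_i\in\mathbb R^d$, known covariates $x_i\in\mathbb R^k$ and an unknown $k\times d$ matrix $\beta$. The errors are independent with density proportional to $|\Sigma|^{-1/2}(1+\nu^{-1}\varepsilon^T\Sigma^{-1}\varepsilon)^{-(\nu+d)/2}$, where $\nu>0$ is known. The prior is $\pi(\beta,\Sigma)\propto|\Sigma|^{-(d+1)/2}$. Let $X$ and $y$ be the matrices with rows $x_i^T$ and $y_i^T$. We always assume that $\Lambda=(X:y)$ has full column rank, so that the *excess sample size*
$$m=n-d-k$$
is non-negative.

The posterior is usually explored with the data augmentation (DA) algorithm of Liu (1996), which imputes a latent gamma weight for each observation. Roy and Hobert (2009) introduced a Haar PX-DA variant and proved that both algorithms are geometrically ergodic when $\nu+d>2$ and $n<\nu+k-2$. They also found that the latent weights are a posteriori independent when $m=0$, which yields an exact sampler. For $m>0$ they judged the posterior of the weights to be intractable, and remarked that there appears to be no efficient way of making exact draws.

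Later work has concentrated on the Markov chains. Hobert, Jung, Khare and Qin (2018) established geometric ergodicity for other scale mixtures of normals. Hamura (2024, 2026) obtained geometric ergodicity for Student's $t$ errors with few degrees of freedom, and trace-class results for modified algorithms. These results concern a fixed data set. They do not say whether the cost of a draw is polynomial in the size of the problem.

We show that Roy and Hobert's remark is too pessimistic for small $m$, and that it becomes a theorem once $m$ passes a threshold determined by $\nu$.

* If $m\le\nu-2$, the posterior of the latent weights is log-concave, and exact draws can be made in expected polynomial time in the real-number model (Theorem 1). In the same range, DA and Haar PX-DA have spectral gap at least $2^{-13}n^{-2}$ for every data set (Theorem 2). The condition $n<\nu+k-2$ forces $d<\nu-2$, whereas ours allows any $d$.
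* If $\nu$ is rational and $m\ge\max\{\nu,5\}$, or if $m=\nu-1\ge18$, then no algorithm of any kind samples approximately in polynomial time for all data sets with excess $m$, unless NP = RP (Theorem 3).

For integer $\nu\ge19$ the two ranges meet (Corollary 1). For example, when $\nu=20$, posterior simulation takes polynomial time for $n=d+k+18$ and is NP-hard for $n=d+k+19$. With Cauchy errors it is NP-hard for $n=d+k+5$. The hardness results are worst-case statements in which $d$ and $k$ both grow.

Several ingredients are borrowed. The exact sampler combines a grid walk in the style of Applegate and Kannan (1991), an isoperimetric inequality of Lovász and Vempala (2007), and a device of Göbel, Liu, Manurangsi and Pappik (2024) for removing the error of a finite Markov chain. Theorem 2 follows the usual route from isoperimetry to conductance (see, e.g., Lovász, 1999). The idea of encoding a maximum cut problem by gadgets with two phases comes from Sly (2010), and our formula for an expected determinant is a version of the finite free convolution of Marcus, Spielman and Srivastava (2022). The closest published hardness result that we know of is due to Ohsaka (2022). It concerns discrete distributions proportional to a determinant raised to a power of at least $10^{10^{13}}$. In our problem the power is $m/2$ and the distribution of the weights is dictated by the model, so a different construction is needed.

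Section 2 contains the log-concavity result and the exact sampler, Section 3 treats the two Markov chains, and Section 4 proves hardness. The published results that we use are stated in Appendix A, and a one-dimensional calculation is deferred to Appendix B.

## 2 Log-Concavity of the Latent Weights and an Exact Sampling Algorithm

In the usual missing data model, $q_1,\dots,q_n$ are iid Gamma$(\nu/2,\nu/2)$ and $y_i\mid q_i\sim\mathrm N_d(\beta^Tx_i,\Sigma/q_i)$. We work with $z_i=\nu q_i/2$ and $Z=\mathrm{diag}(z)$, and we write $\mathbb R_+=(0,\infty)$ and
$$\alpha=\frac m2,\qquad a=\frac{\nu-m}{2},\qquad D_i=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i).$$

We need three facts from Roy and Hobert (2009, Sections 2 and 3). First, given $(\beta,\Sigma,y)$, the weights are independent with
$$z_i\sim\text{Gamma}\big((\nu+d)/2,\ 1+D_i/\nu\big).\tag{1}$$
Second,
$$\pi(\beta,\Sigma\mid z,y)=\frac{|\Sigma|^{-\frac{n+d+1}2}}{J(z)}\exp\Big\{-\frac1\nu\sum_{i=1}^nz_iD_i\Big\},\qquad J(z)\propto\frac{|X^TZX|^{\alpha}}{|\Lambda^TZ\Lambda|^{\frac{n-k}2}},\tag{2}$$
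and (2) can be simulated by an inverse Wishart draw followed by a matrix normal draw. Third, integrating $(\beta,\Sigma)$ out of the unnormalized joint posterior leaves a multiple of $J(z)\prod_iz_i^{(\nu+d)/2-1}e^{-z_i}$.

It therefore suffices to simulate $z$. Its density is easier to understand in terms of an $n\times m$ matrix $N$ whose columns form a basis of the null space of $\Lambda^T$. (An empty determinant equals one.) Define
$$w(z)=A(z)\prod_{i=1}^nz_i^{a-1}e^{-z_i},\qquad A(z)=\frac{|X^TZX|^{\alpha}}{|N^TZ^{-1}N|^{\frac{n-k}2}}.\tag{3}$$

**Lemma 1.** *The posterior is proper if and only if $w$ is integrable, and then $\pi(z\mid y)\propto w(z)$. The function $A$ is log-concave and satisfies $0\le\partial\log A/\partial\log z_i\le n$. In particular, if $m\le\nu-2$, then the posterior is proper and $\pi(z\mid y)$ is log-concave.*

*Proof.* The matrices $(\Lambda:N)^T(Z\Lambda:N)$ and $(\Lambda:N)^T(\Lambda:Z^{-1}N)$ are block triangular, and $(Z\Lambda:N)=Z(\Lambda:Z^{-1}N)$. Comparing determinants gives
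$$|\Lambda^TZ\Lambda|\,|N^TN|=|Z|\,|\Lambda^T\Lambda|\,|N^TZ^{-1}N|.$$
Substituting this into $J$ proves the first claim.

By the Cauchy–Binet formula, $|X^TZX|$ is a non-negative combination of monomials $\prod_{i\in S}z_i$, and $|N^TZ^{-1}N|$ is a non-negative combination of monomials $\prod_{i\in S}z_i^{-1}$. Hence the logarithmic derivative lies between $0$ and $\alpha+(n-k)/2\le n$. Monomials of the second kind are log-convex, so $|N^TZ^{-1}N|$ is log-convex. Since $\log|X^TZX|$ is concave in $z$, it follows that $A$ is log-concave.

Finally, $A(z)\le A(\mathbf 1)\prod_i\max\{1,z_i\}^n$, and $m\le\nu-2$ means that $a\ge1$. This gives the last claim. □

The next lemma is the reason our bounds do not depend on the data.

**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb R_+^n$ with a log-concave density. Let $S_1,S_2,S_3$ be a measurable partition such that $\|\log z-\log z'\|_\infty\ge\delta$ for all $z\in S_1$ and $z'\in S_2$. Then $\mu(S_3)\ge\delta\,\mu(S_1)\mu(S_2)$.*

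*Proof.* Condition $\mu$ on the cube $[0,B]^n$, and take $z\in S_1$ and $z'\in S_2$ in its interior. By symmetry we may assume that $z_i'\ge e^\delta z_i$ for some $i$. Let $p,p'$ be the endpoints of the chord through these points, in the order $p,z,z',p'$. Since $p_i\ge0$,
$$\frac{\|z-z'\|\,\|p-p'\|}{\|p-z\|\,\|z'-p'\|}\ge\frac{\|z-z'\|}{\|p-z\|}=\frac{z_i'-z_i}{z_i-p_i}\ge\delta.$$
Apply Fact A1 and let $B\to\infty$. □

By an *operation* we mean an arithmetic operation or comparison on real numbers, an evaluation of $\exp$, $\log$ or $\Gamma$, or a univariate uniform, normal or gamma draw.

**Theorem 1.** *If $\Lambda$ has full column rank and $n\le d+k+\nu-2$, then an exact draw from $\pi(\beta,\Sigma\mid y)$ can be made with an expected number of operations bounded by a universal polynomial in $n$ and $\nu$.*

*Proof.* We construct an envelope for $w$ and use rejection sampling.

*The envelope.* Let $B=C_0\lceil n+\nu\rceil^3$ for a large absolute constant $C_0$, and let $\mathcal B=[e^{-B},B]^n$. Outside $\mathcal B$, Lemma 1 gives
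$$w(z)\le w_\infty(z):=e^{-B/2}A(\mathbf 1)\prod_{i=1}^nz_i^{a-1}e^{-z_i/2}(1+z_i^{-1/2})(1+z_i^n).$$
Up to a constant, $w_\infty$ is a product of mixtures of four gamma densities. It is therefore easy to simulate, and its integral $W_\infty$ over $\mathbb R_+^n$ is explicit.

Inside $\mathcal B$, use the coordinates $u=\log z$, in which $w$ becomes $\tilde w(u)=w(e^u)\exp(\sum_iu_i)$. There we have $|\partial\log\tilde w/\partial u_i|\le G:=a+n+B$. Cut $[-B,\log B]$ into $M=\lceil2BnG\rceil$ intervals of equal length $\delta$, so that $1/(3nG)\le\delta\le1/(nG)$. This produces a set $\Omega$ of $M^n$ cubes, on each of which $\tilde w$ varies by a factor of at most $e$. If $\tilde w_Q$ is the value at the center of the cube $Q$, then the constant $e\tilde w_Q$ dominates $\tilde w$ on $Q$ and has mass $W_Q=e\delta^n\tilde w_Q$.

Our envelope is the sum of these $M^n$ pieces and $w_\infty$. Put $\epsilon=M^{-n}$. We have
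$$\sum_QW_Q\ge\int_{[1,2]^n}w\ge A(\mathbf 1)e^{-2n},\qquad W_\infty\le A(\mathbf 1)\exp\big\{-B/2+O\big(n(n+\nu)\log(n+\nu)\big)\big\}.$$
Thus $W_\infty\le\epsilon\sum_QW_Q$ when $C_0$ is large, and the acceptance probability is at least $e^{-2}/(1+\epsilon)\ge1/10$. It remains to select a piece exactly from the distribution $\bar\mu$ on $\Omega\cup\{\infty\}$ that is proportional to the masses.

*A random walk on the cubes.* Let $\mu$ be the distribution on $\Omega$ proportional to $\tilde w_Q$. Consider the Metropolis walk for $\mu$ that holds with probability $1/2$ and otherwise proposes one of the $2n$ adjacent cubes, rejecting proposals outside $\Omega$. Let $\pi_{\mathcal B}$ be the posterior of $z$ conditioned on $\mathcal B$. It is log-concave, and $e^{-2}\le\pi_{\mathcal B}(Q)/\mu(Q)\le e^2$.

Let $S$ be a union of cubes. Apply Lemma 2 with $S_1=S$ and with $S_3$ a thin outer $\ell_\infty$-neighborhood of $S$ in the $u$ coordinates, and let the thickness tend to zero. This shows that the $u$-density of $\pi_{\mathcal B}$, integrated over the faces separating $S$ from $S^c$, is at least $\pi_{\mathcal B}(S)\pi_{\mathcal B}(S^c)$. The face between $Q$ and $Q'$ contributes at most $e^3\delta^{-1}\min\{\mu(Q),\mu(Q')\}$. The stationary flow of the walk across that face is $\min\{\mu(Q),\mu(Q')\}/(4n)$. Hence the flow out of $S$ is at least $\delta\mu(S)\mu(S^c)/(4e^7n)$, and Fact A2 shows that the spectral gap is at least $\gamma=\{\delta/(4e^7n)\}^2/8$.

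The walk is lazy and $\min_Q\mu(Q)\ge M^{-n}e^{-2nGB}$. So its distribution $\mu_T$ after
$$T=\big\lceil\gamma^{-1}\log(M^ne^{2nGB}/\epsilon)\big\rceil$$
steps from a fixed cube satisfies $\mu_T\le(1+\epsilon)\mu$. Note that $T$ is bounded by a polynomial in $n$ and $\nu$.

*Removing the error.* We now use the device of Göbel et al. (2024). Since $\bar\mu\ge\mu/(1+\epsilon)\ge(1-2\epsilon)\mu_T$, the following procedure yields an exact draw from $\bar\mu$:

1. With probability $1-2\epsilon$, run the walk for $T$ steps and return its endpoint.
2. Otherwise, tabulate $\bar\mu$ and $\mu_T$ in full and draw from $\{\bar\mu-(1-2\epsilon)\mu_T\}/(2\epsilon)$.

The second branch costs $M^n$ times a polynomial and is taken with probability $2M^{-n}$. The expected cost is therefore polynomial. Once a value of $z$ has been accepted, draw $(\beta,\Sigma)$ from (2). □

The polynomial in Theorem 1 has high degree, so this sampler is not meant for routine use. We show next that the algorithms used in practice have polynomial relaxation times in the same range.

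## 3 Spectral Gaps of the DA and Haar PX-DA Algorithms

The DA algorithm alternates draws from (1) and (2). The Haar PX-DA algorithm inserts between them a random rescaling of $z$ that is reversible with respect to $\pi(z\mid y)$. For either chain, the spectral gap is one minus the norm of the Markov operator on the square integrable functions with posterior mean zero.

**Lemma 3.** *If $\|\log z-\log z'\|_\infty\le\delta$, then the total variation distance between $\pi(\beta,\Sigma\mid z,y)$ and $\pi(\beta,\Sigma\mid z',y)$ is at most $n\delta/\sqrt8$.*

*Proof.* By (2), the Hellinger affinity of the two densities is $\rho=J\big((z+z')/2\big)\big/\sqrt{J(z)J(z')}$. The numerator of $J$ is log-concave, so it contributes a factor of at least one. The eigenvalues of $(\Lambda^TZ\Lambda)^{-1}\Lambda^TZ'\Lambda$ have the form $e^{\theta_j}$ with $|\theta_j|\le\delta$. Therefore
$$\rho\ge\prod_{j=1}^{d+k}\cosh(\theta_j/2)^{-\frac{n-k}2}\ge e^{-n^2\delta^2/16}.$$
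The total variation distance is at most $\sqrt{1-\rho^2}$. □

**Theorem 2.** *If $\Lambda$ has full column rank and $n\le d+k+\nu-2$, then the DA and Haar PX-DA chains both have spectral gap at least $2^{-13}n^{-2}$.*

*Proof.* Let $\mathcal P$ be the reversible chain $z\to(\beta,\Sigma)\to z'$ and let $\mu=\pi(\cdot\mid y)$ be its stationary distribution. By Fact A3 it suffices to bound the gap of $\mathcal P$. Given a set $S$, put
$$S_1=\{z\in S:\mathcal P(z,S^c)<1/4\},\qquad S_2=\{z\in S^c:\mathcal P(z,S)<1/4\},$$
and let $S_3$ be the remainder. Transitions from $S_1$ and from $S_2$ differ by more than $1/2$ in total variation. By Lemma 3, the hypothesis of Lemma 2 holds with $\delta=1/n$.

We claim that $\mu(S_3)\ge\mu(S)\mu(S^c)/(4n)$. This is immediate if $\mu(S_1)<\mu(S)/2$ or $\mu(S_2)<\mu(S^c)/2$, and otherwise it follows from Lemmas 1 and 2. The stationary flows into and out of $S$ are equal, and their sum is at least $\mu(S_3)/4$. Hence
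$$\int_S\mathcal P(z,S^c)\,\mu(dz)\ge\frac{\mu(S)\mu(S^c)}{32n},$$
and Fact A2 completes the proof. □

## 4 Hardness of Posterior Simulation Above the Threshold

Fix a rational $\nu>0$ and an integer $m$. A *polynomial-time sampler* for $(\nu,m)$ is a randomized Turing machine with the following properties. Its input is a positive integer $s$ and a rational data set with $n=d+k+m$ and a proper posterior. Its running time is polynomial in $s$ and the bit length of the data. Its output can be coupled with a posterior draw of $(\beta,\Sigma)$ so that, with probability at least $1/2$, all entries agree to within $2^{-s}$. This is much weaker than exact sampling.

We will show that such a sampler can find nearly maximum cuts in cubic graphs. Each vertex is represented by two blocks of observations whose covariates span nearly the same space. The factor $|X^TZX|^\alpha$ in (3) makes the two blocks compete for large weights. Above the threshold one of them wins, and the winner determines the side of the cut on which the vertex lies.

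Assume that $m\ge5$, and write $H(\ell)=-\ell\log\ell-(1-\ell)\log(1-\ell)$. For a finite non-zero measure $g$ on $\mathbb R_+$ with a finite $\alpha$th moment, define
$$\Psi_g(t)=\log\int(1+e^tz)^\alpha g(dz),\qquad f_g(\ell)=\inf_{t\in\mathbb R}\{\Psi_g(t)-\alpha\ell t\}-\alpha H(\ell),$$
$$\Phi_g(\lambda)=f_g(\lambda)+f_g(1-\lambda)+\alpha H(\lambda),\qquad \ell,\lambda\in[0,1].$$
The function $\Psi_g$ is analytic, $\Psi_g''>0$, and $\Psi_g'$ increases from $0$ to $\alpha$. So $f_g$ is continuous on $[0,1]$ and analytic on $(0,1)$. If $\Psi_g'(t)=\alpha\ell$, then
$$f_g'(\ell)=\alpha\log\frac{\int z(1+e^tz)^{\alpha-1}g(dz)}{\int(1+e^tz)^{\alpha-1}g(dz)}.$$
This has finite limits as $t\to\pm\infty$, so $f_g$ is continuously differentiable on $[0,1]$.

We will approximate $g$ by other measures $g'$, using
$$\sup_\ell|f_g(\ell)-f_{g'}(\ell)|\le\sup_t|\Psi_g(t)-\Psi_{g'}(t)|.\tag{4}$$
After division by $\max\{1,e^t\}^\alpha$, the integrands defining $\Psi_g$ are equicontinuous in $z$ and bounded by $(1+z)^\alpha$, and their integrals are bounded away from zero. In our applications, dominated convergence therefore makes the right side of (4) small.

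For $\tau>0$, let $g_\tau(dz)=z^{a-1}e^{-z-\tau/z}\,dz$. Call $(\nu,m)$ *bistable* if $\Phi_{g_\tau}(1/2)<\max_\lambda\Phi_{g_\tau}(\lambda)$ for all sufficiently small $\tau>0$. The following result is proved in Appendix B.

**Lemma 4.** *The pair $(\nu,m)$ is bistable in each of the following cases:*

1. *$m\ge\max\{\nu,5\}$;*
2. *$m=\nu-1\ge18$;*
3. *$\nu-2+\sigma\le m<\nu$ and $\nu\ge\nu_0(\sigma)$, where $\sigma>0$ is arbitrary and $\nu_0(\sigma)$ is a suitable constant.*

The next lemma explains the role of $f_g$. For $z\in\mathbb R_+^r$, let $e_j(z)$ be the $j$th elementary symmetric polynomial, and let $\bar e_j=e_j/\binom rj$.

**Lemma 5.** *For $0\le j\le r$, we have $\big|\log\int\bar e_j^{\,\alpha}\,dg^{\otimes r}-rf_g(j/r)\big|\le\alpha\log(r+1)$.*

*Proof.* For $j\in\{0,r\}$ the difference is zero. Otherwise put $\ell=j/r$ and choose $t$ with $\Psi_g'(t)=\alpha\ell$. Let $z_1,\dots,z_r$ be iid with law proportional to $(1+e^tz)^\alpha g(dz)$. Given these, toss independent coins with success probabilities $e^tz_i/(1+e^tz_i)$. The conditional probability of exactly $j$ successes is $\xi=e^{tj}e_j(z)/\prod_i(1+e^tz_i)$, so
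$$\int e_j^\alpha\,dg^{\otimes r}=e^{r\{\Psi_g(t)-\alpha\ell t\}}\,E\xi^\alpha.$$
Unconditionally, the coins are iid with success probability $\ell$, so $E\xi\ge1/(r+1)$. Jensen's inequality gives $(r+1)^{-\alpha}\le E\xi^\alpha\le1$. Now use
$$(r+1)^{-1}e^{rH(j/r)}\le\binom rj\le e^{rH(j/r)}.\qquad\square\tag{5}$$

**The design matrix.** Take a cubic graph with $v$ vertices. Let $R\ge1$ be an integer, let $\epsilon\in(0,1/(3+2R))$ be rational, and let $r$ be a positive integer such that $\epsilon r$ is an integer. We build an $n_0\times k$ matrix $X_0$, where $n_0=2vr$. Its rows come in *blocks* of size $r$, with two blocks, $(u,0)$ and $(u,1)$, for each vertex $u$. Its columns come in *bundles*:

* for each vertex $u$, a bundle of $\{1-(3+2R)\epsilon\}r$ columns shared by $(u,0)$ and $(u,1)$;
* for each edge $uu'$ and each $i\in\{0,1\}$, a bundle of $\epsilon r$ columns shared by $(u,i)$ and $(u',i)$;
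* for each block, a private bundle of $R\epsilon r$ columns.

Each block $b$ meets $(1-R\epsilon)r$ columns. Fill these positions with the first $(1-R\epsilon)r$ columns of a matrix $O_b\in SO(r)$, and set all other entries to zero. Then $k\le n_0$, and $X_0^TX_0$ is diagonal with entries $1$ and $2$.

A *profile* $c$ divides each shared bundle between its two blocks. Let $\lambda_u\in[0,1]$ be the fraction of the vertex bundle given to $(u,0)$, and put $\lambda_u^0=\lambda_u$ and $\lambda_u^1=1-\lambda_u$. Let $\theta^i_{uu'}=1-\theta^i_{u'u}\in[0,1]$ be the fraction of an edge bundle given to $(u,i)$. Including its private bundle, block $(u,i)$ then receives $r\ell_{(u,i)}$ columns, where
$$\ell_{(u,i)}=\lambda_u^i+\epsilon\Big\{\sum_{u'\sim u}\theta^i_{uu'}-3\lambda_u^i+R(1-2\lambda_u^i)\Big\}.\tag{6}$$
The profile is *integral* if every share is a whole number of columns. There are at most $(r+1)^{4v}$ integral profiles.

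Let $\mathrm{cut}(c)$ be the number of edges leaving $\{u:\lambda_u>1/2\}$, and let $\mathrm{maxcut}$ be the size of a maximum cut. Writing $f=f_g$ and $\Phi=\Phi_g$, define
$$\mathcal F(c)=\sum_bf(\ell_b)+\alpha\{1-(3+2R)\epsilon\}\sum_uH(\lambda_u)+\alpha\epsilon\sum_{\text{edges }uu'}\ \sum_{i=0}^1H(\theta^i_{uu'}).$$

**Lemma 6.** *Suppose that $\Phi(1/2)<\max\Phi$, and let $\zeta>0$. There exist $R$, $\epsilon$ and $\eta_0>0$, not depending on the graph, such that every profile with $\mathcal F(c)\ge\max\mathcal F-\eta_0v$ has $\mathrm{cut}(c)\ge\mathrm{maxcut}-\zeta v$.*

*Proof.* Put $h=\exp(f'/\alpha)$, and note that
$$\max_{0\le\theta\le1}\{\theta f'(\lambda)+(1-\theta)f'(\lambda')+\alpha H(\theta)\}=\alpha\log\{h(\lambda)+h(\lambda')\}.$$
Expand $f$ to first order in (6). Since $f'$ is uniformly continuous, for fixed $R$ we obtain
$$\max_\theta\mathcal F=\sum_u\Phi(\lambda_u)+\epsilon\,\mathcal E(\lambda)+o(\epsilon)v,\tag{7}$$
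uniformly in $\lambda$ and in the graph. Here
$$\begin{aligned}
\mathcal E(\lambda)&=\sum_{\text{edges }uu'}W(\lambda_u,\lambda_{u'})+\sum_u\{U_0(\lambda_u)+RU_1(\lambda_u)\},\\
W(\lambda,\lambda')&=\alpha\log\{h(\lambda)+h(\lambda')\}+\alpha\log\{h(1-\lambda)+h(1-\lambda')\},\\
U_0(\lambda)&=-3\{\lambda f'(\lambda)+(1-\lambda)f'(1-\lambda)+\alpha H(\lambda)\},\\
U_1(\lambda)&=(1-2\lambda)\{f'(\lambda)-f'(1-\lambda)\}-2\alpha H(\lambda).
\end{aligned}$$

Let $\Theta$ be the set of maximizers of $\Phi$. The function $\Phi$ is analytic on $(0,1)$, with $\Phi'(0+)=\infty$ and $\Phi'(1-)=-\infty$. So $\Theta$ is a finite subset of $(0,1)$, symmetric about $1/2$ and not containing $1/2$. On $\Theta$, the equation $\Phi'=0$ gives
$$\frac{h(\lambda)}{h(1-\lambda)}=\frac\lambda{1-\lambda},\qquad U_1(\lambda)=\alpha\log\{\lambda(1-\lambda)\}.$$
Thus, within $\Theta$, the function $U_1$ is maximized exactly at the two points $\lambda^*$ and $1-\lambda^*$ closest to $1/2$.

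The functions $W$ and $U_0$ are bounded and every vertex has degree three. We can therefore fix $R$ so large that, for $\lambda\in\Theta^v$, moving any coordinate to the point of $\{\lambda^*,1-\lambda^*\}$ on the same side of $1/2$ does not decrease $\mathcal E$. On $\{\lambda^*,1-\lambda^*\}^v$, direct substitution gives
$$\mathcal E=c_0v+\gamma\,\mathrm{cut},\qquad\gamma=-\alpha\log\{4\lambda^*(1-\lambda^*)\}>0,$$
for a constant $c_0$. Hence $\mathcal E\le c_0v+\gamma\,\mathrm{cut}$ on all of $\Theta^v$.

Put $\zeta'=\gamma\zeta/4$. For general $\lambda$, let $\tilde\lambda_u$ be a nearest point of $\Theta$ on the same side of $1/2$ as $\lambda_u$, counting $1/2$ on the lower side. By compactness and uniform continuity, there are constants $\kappa>0$ and $C$ such that
$$\mathcal E(\lambda)\le\mathcal E(\tilde\lambda)+\zeta'v+C\,\#\{u:\Phi(\lambda_u)<\max\Phi-\kappa\}.$$
Choose $\epsilon\le\kappa/C$ so small that the remainder in (7) is at most $\epsilon\zeta'v$ in absolute value. Then every profile satisfies
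$$\mathcal F(c)\le v\max\Phi+\epsilon\{c_0v+\gamma\,\mathrm{cut}(c)+2\zeta'v\},$$
while $\max\mathcal F\ge v\max\Phi+\epsilon\{c_0v+\gamma\,\mathrm{maxcut}-\zeta'v\}$. Take $\eta_0=\epsilon\zeta'$. □

We now connect profiles with the determinant. For $z\in\mathbb R_+^{n_0}$, let $z_b$ be the weights in block $b$. For an integral profile $c$, let $\#c$ be the number of ways of allotting individual columns according to $c$. It is a product of binomial coefficients, one for each shared bundle. Put
$$P_c(z)=\#c\prod_b\bar e_{r\ell_b}(z_b),\qquad P(z)=\sum_{c\text{ integral}}P_c(z).$$

**Lemma 7.** *Fix $\eta>0$ and $K>1$, and let the $O_b$ be independent and Haar distributed. If $r$ is large enough in terms of $\eta$ and $K$, then with probability at least $1-e^{-v}$,*
$$\big|\log|X_0^TZX_0|-\log P(z)\big|\le\eta vr\qquad\text{for all }z\in[1/K,K]^{n_0}.$$

*Proof.* We first show that $E|X_0^TZX_0|=P(z)$. Write $X_0^TZX_0=\sum_bM_b$, where $M_b$ is the contribution of block $b$. Multilinearity in the columns and Laplace expansion give
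$$|X_0^TZX_0|=\sum_{(T_b)}\sum_{(T_b')}\pm\prod_b\det M_b[T_b',T_b].$$
Here $(T_b)$ runs over the allotments of each column to a block that meets it, and $(T_b')$ runs over partitions of $\{1,\dots,k\}$ into sets of the same sizes.

The factors in each product are independent. If $T_b'\ne T_b$, changing the sign within block $b$ of a column in $T_b\setminus T_b'$ negates the factor and preserves its law, so its mean is zero. If $T_b'=T_b$ has $j$ elements, the Cauchy–Binet formula and the exchangeability of the rows show that its mean is $\bar e_j(z_b)$. The surviving terms have positive sign, which proves the identity.

Fix $z\in[1/K,K]^{n_0}$ and regard $F=\log|X_0^TZX_0|$ as a function of the $O_b$. Its differential is $2\,\mathrm{tr}\{(X_0^TZX_0)^{-1}X_0^TZ\,dX_0\}$, so its Lipschitz constant is at most $2\sqrt{2k}\,K^2\le4K^2\sqrt{vr}$. For $r\ge4$, Fact A4 gives $\log Ee^{t(F-EF)}\le64K^4vt^2$ for all real $t$. Consequently,
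$$0\le\log P(z)-EF\le64K^4v,\qquad\Pr\big(|F-EF|>\eta vr/4\big)\le2\exp\Big(-\frac{\eta^2r^2v}{4096K^4}\Big).$$

Take a grid of mesh at most $\eta/8$ for $\log z$, with at most $(2+16\eta^{-1}\log K)^{2vr}$ points. For large $r$, a union bound shows that $|F-\log P|\le\eta vr/2$ on the whole grid with probability at least $1-e^{-v}$. Both $e^F$ and $P$ are non-decreasing and homogeneous of degree $k$ in $z$. So moving to the nearest grid point changes each logarithm by at most $k\eta/8\le\eta vr/4$. □

Now replace each $O_b$ by a rational approximation whose accuracy depends only on $\eta$, $K$ and $r$. Each column meets at most two blocks, so the change in $X_0$ is small in operator norm, uniformly in $v$. We obtain a rational matrix, again called $X_0$, whose rows have norm at most $2$ and which satisfies $X_0^TX_0\succeq I/2$ and
$$\big|\log|X_0^TZX_0|-\log P(z)\big|\le2\eta vr\qquad\text{on }[1/K,K]^{n_0}.\tag{8}$$
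For fixed $r$, such a matrix can be generated in polynomial time, with success probability tending to one as $v\to\infty$, by orthonormalizing Gaussian matrices in finite precision.

**The data set.** It remains to control the denominator in (3). Let $p=n_0^2$ and $n=mp+k$, and let $\omega>0$ be rational. Divide the observations into $m$ groups, the first of size $p+k$ and the others of size $p$. The covariates in the first group are the rows of $X_0$, one vector $x_*=-\omega X_0^T\mathbf 1$, and $p'=p+k-n_0-1$ zero vectors. All covariates in the other groups are zero.

Let the $j$th column of $N$ be the indicator of group $j$, except that the entries belonging to the rows of $X_0$ equal $\omega$ in place of $1$. Then $N^TX=0$. Use Gaussian elimination to choose $y$ so that the columns of $(X:y)$ form a basis of the null space of $N^T$. This data set has $n=d+k+m$ and $(n-k)/2=\alpha p$, and $N^TZ^{-1}N$ is diagonal.

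To choose $\omega$, put
$$\chi(\tau)=\tau^\alpha g_\tau(\mathbb R_+)=\int_0^\infty z^{\nu/2}e^{-z}\,(\tau/z)^\alpha e^{-\tau/z}\,\frac{dz}z.$$
As a function of $\log\tau$, this is a convolution of two integrable log-concave functions, so it is integrable and log-concave. It is also analytic, and hence has a unique maximizer $\tau_0$.

Suppose that $(\nu,m)$ is bistable. Fix $\omega$ so small that, with $\tau_1=\omega^2\tau_0$, the measure $g=g_{\tau_1}$ satisfies the hypothesis of Lemma 6. Take $\zeta$ from Fact A5, and take $R$, $\epsilon$ and $\eta_0$ from Lemma 6.

Given a vector $z$ of all $n$ weights, let $\bar z\in[1/K,K]^{n_0}$ consist of the weights of the rows of $X_0$, each moved to the nearest point of $[1/K,K]$. Call an integral profile $c$ *dominant* if $P_c(\bar z)\ge\frac12\max_{c'}P_{c'}(\bar z)$.

**Lemma 8.** *Suppose that $(\nu,m)$ is bistable. The constants $\eta$, $K$ and $r$ can be chosen, independently of the graph, so that the following holds for any $X_0$ as above. For large $v$ the posterior is proper, and with posterior probability tending to one as $v\to\infty$, every dominant profile has $\mathrm{cut}(c)\ge\mathrm{maxcut}-\zeta v$.*

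*Proof.* Throughout, $C$ denotes constants that do not depend on the graph.

*Propriety.* The Cauchy–Binet formula and Hadamard's inequality give $|X^TZX|\le\prod_i(1+\|x_i\|^2z_i)$. If group $j$ has size $p_j$, the arithmetic-geometric mean inequality gives
$$\Big(\sum_iN_{ij}^2/z_i\Big)^{-\alpha p}\le C^p\prod_{i\in\text{group }j}z_i^{\alpha p/p_j}.$$
For large $v$ we have $\nu/4\le a+\alpha p/p_j\le\nu/2$. Therefore
$$w(z)\le C^n\prod_{i=1}^nz_i^{\nu/4-1}e^{-z_i/2},\qquad\text{while}\qquad\int_{[1,2]^n}w\ge e^{-Cn\log n}.\tag{9}$$
In particular, the posterior is proper.

*An auxiliary variable.* The groups are independent under $w$, so we consider only the first. Introduce $\tau$ through the identity
$$S^{-\alpha p}=\frac1{\Gamma(\alpha p)}\int_0^\infty\tau^{\alpha p-1}e^{-\tau S}\,d\tau,\qquad S=\sum_iN_{i1}^2/z_i,$$
and integrate out the $p'$ weights with zero covariates. Given $\tau$, the remaining weights have a law proportional to
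$$|X^TZX|^\alpha\,g_\tau(dz_*)\prod_{i=1}^{n_0}g_{\omega^2\tau}(dz_i).\tag{10}$$
If $M(\tau)$ is the total mass of (10), then $\log\tau$ has density proportional to $\chi(\tau)^{p'}V(\tau)$, where $V(\tau)=\tau^{\alpha(n_0+1-k)}M(\tau)$.

The bound $e^{-\tau/z}\le C(z/\tau)^\alpha$ gives $V(\tau)\le C^{n_0}\tau^{-\alpha k}$ for all $\tau$. Restricting the weights to $[1,2]$ gives $V(\tau)\ge C^{-n_0}$ near $\tau_0$. Outside any neighborhood of $\tau_0$, log-concavity gives $\chi(\tau)\le\chi(\tau_0)e^{-\kappa|\log(\tau/\tau_0)|}$ for some $\kappa>0$. Since $p'/n_0\to\infty$, it follows that $\tau\to\tau_0$ in probability. We may therefore condition on a value of $\tau$ with $|\omega^2\tau-\tau_1|\le1/K$, where $K>2/\tau_1$.

*Comparison of profiles.* Let $g^-$ be the restriction of $g_{\tau_1+1/K}$ to $[1/K,K]$. Let $g^+$ be the image of $\max\{1,z/K\}^\alpha g_{\tau_1-1/K}(dz)$ under the map that moves $z$ to the nearest point of $[1/K,K]$. Given $\eta$, use (4) to choose $K$ so that $f_{g^+}$ and $f_{g^-}$ are uniformly within $\eta$ of $f$.

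Next choose $r$ so large that Lemma 7 applies, that $\log(r+1)\le\eta r$, and that the maximum of $\mathcal F$ over integral profiles is within $\eta v$ of its overall maximum. The last requirement can be met because $f$ and $H$ are uniformly continuous. By Lemma 5 and (5), every integral profile satisfies
$$\log\int P_c^\alpha\,d(g^\pm)^{\otimes n_0}=r\mathcal F(c)+O(\eta vr).\tag{11}$$
Here and below, the constant in $O(\cdot)$ depends only on $\alpha$.

For a lower bound on $M(\tau)$, discard the contribution of $x_*$ to the determinant and use $g_{\omega^2\tau}\ge g^-$. Then (8) and (11) give, for large $v$,
$$\log M(\tau)\ge r\max\mathcal F-O(\eta vr).$$

For an upper bound, recall that the determinant is affine in each weight, with non-negative coefficients. Also, $X_0(X_0^T\bar ZX_0)^{-1}X_0^T\preceq\bar Z^{-1}\preceq KI$. Hence
$$|X^TZX|\le|X_0^T\bar ZX_0|\,(1+\omega^2Kn_0z_*)\prod_{i=1}^{n_0}\max\{1,z_i/K\}.$$
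When $c$ is dominant, (8) gives $|X_0^T\bar ZX_0|\le2(r+1)^{4v}e^{2\eta vr}P_c(\bar z)$. By (11), for large $v$, the mass that (10) assigns to the event that $c$ is dominant is at most $\exp\{r\mathcal F(c)+O(\eta vr)\}$.

Summing over profiles, the conditional probability that some $c$ with $\mathcal F(c)<\max\mathcal F-\eta_0v$ is dominant is at most $\exp\{-\eta_0vr+O(\eta vr)\}$. This tends to zero if $\eta$ was chosen small enough in terms of $\eta_0$ and $\alpha$. Now apply Lemma 6. □

**Theorem 3.** *Let $\nu>0$ be rational and let $(\nu,m)$ satisfy one of the three conditions of Lemma 4. If there is a polynomial-time sampler for $(\nu,m)$, then* NP = RP. *This remains true if the sampler is only required to work when every square submatrix of $(X:y)$ is non-singular.*

*Proof.* Given a cubic graph with a large number $v$ of vertices, construct the data set above. This takes polynomial time, because all the constants depend only on $(\nu,m)$. By (9), the weights lie in $\mathcal B=[e^{-n^2},e^{n^2}]^n$ with posterior probability $1-o(1)$.

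*General position.* Add to each entry of $\Lambda$ an independent variable that is uniform on $8^n$ equally spaced points of $[0,\delta]$, where $\delta=2^{-n^C}$ for a large integer $C$. Call the result $\Lambda'$. There are at most $4^n$ square submatrices. By the Schwartz–Zippel lemma, all of them are non-singular with probability at least $1-n2^{-n}$.

Let $N'$ be the projection of $N$ onto the null space of $\Lambda'^T$, and let $w'$ be the corresponding function (3). Since $\Lambda$ has polynomial bit length, its singular values lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. So, for large $C$, each non-zero $m\times m$ minor of $N$ changes by a factor of at most two. Then $|N'^TZ^{-1}N'|\ge|N^TZ^{-1}N|/4$ for all $z$, and $w'$ also satisfies (9). For large $C$ we also have $w'/w\to1$ uniformly on $\mathcal B$. Hence the perturbed posterior is proper, and the two posterior distributions of $z$ are $o(1)$ apart in total variation.

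*Recovering the weights.* Run the sampler on the perturbed data. For $z\in\mathcal B$, the eigenvalues of $\Lambda'^TZ\Lambda'$ lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. The inverse Wishart and matrix normal form of (2) then shows that $\beta$, $\Sigma$ and $\Sigma^{-1}$ have norm at most $2^{\mathrm{poly}(n)}$ with posterior probability $1-o(1)$. A polynomially large precision parameter $s$ therefore determines the $D_i$ to exponential accuracy.

Now simulate (1) in finite precision. With probability at least $1/2-o(1)$, we obtain a rational vector $\hat z$ whose coordinates are within a factor $2^{1/(2k)}$ of those of $\bar z$, for a posterior draw $z$. Each $P_c$ is non-decreasing and homogeneous of degree $k$, so any maximizer of $P_c(\hat z)$ is then dominant.

*Recovering a cut.* An integral profile is an integer flow from bundles to blocks. The function $\log P_c(\hat z)$ is a sum of logarithms of binomial coefficients, one for each shared bundle, and of terms $\log\bar e_j(\hat z_b)$, one for each block. Each term is concave in its integer argument; for the latter terms this is Newton's inequality. Maximizing $P_c(\hat z)$ is therefore a convex-cost flow problem with total flow $k$. It can be solved exactly by $k$ shortest path augmentations (Ahuja, Magnanti and Orlin, 1993, Chapter 14), comparing products of rationals in place of sums of logarithms.

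By Lemma 8, with probability at least $1/3$ we have found a cut of size at least $\mathrm{maxcut}-\zeta v$. The size of this cut can be checked. So the problem in Fact A5 has a randomized polynomial-time algorithm with one-sided error, and NP = RP. □

**Corollary 1.** *Assume that* NP $\ne$ RP, *and let $\nu\ge19$ and $m\ge0$ be integers. There is a polynomial-time sampler for data sets with $n=d+k+m$ if and only if $m\le\nu-2$.*

*Proof.* For $m\ge\nu-1$, apply Theorem 3. For $m\le\nu-2$, take the algorithm of Theorem 1 and abort it if it enters the second branch or needs more than 100 proposals. This has small probability. The remaining algorithm makes polynomially many steps and evaluates determinants only at weights in $[e^{-B},B]^n$. Carrying it out with polynomially many bits of precision gives a polynomial-time sampler. □

Some cases remain undecided. For integer $\nu$ between 5 and 18, the only one is $m=\nu-1$. For any rational $\nu>4$, they lie among the at most two integers in $(\nu-2,\nu)$, and the third case of Lemma 4 shrinks this interval to $(\nu-2,\nu-2+o(1))$ as $\nu\to\infty$. For $\nu\le4$, we have not decided the values $1\le m\le4$ that exceed $\nu-2$.

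# Appendices

## A Facts from the literature

**A1. Isoperimetry** (Lovász and Vempala, 2007). Let $\mu$ be a probability measure with a log-concave density supported in a convex body. For interior points $z,z'$, let $p,z,z',p'$ lie in this order on a chord with endpoints $p,p'$. The cross-ratio distance between $z$ and $z'$ is $\|z-z'\|\,\|p-p'\|/(\|p-z\|\,\|z'-p'\|)$. If $S_1,S_2,S_3$ is a measurable partition of the body and this distance is at least $\delta$ on $S_1\times S_2$, then $\mu(S_3)\ge\delta\mu(S_1)\mu(S_2)$.

**A2. Cheeger's inequality** (Lawler and Sokal, 1988). Let $\mathcal P$ be reversible with respect to $\mu$. If $\int_S\mathcal P(z,S^c)\,\mu(dz)\ge\kappa\,\mu(S)\mu(S^c)$ for all measurable $S$, then the spectrum of $\mathcal P$ on mean zero functions is bounded above by $1-\kappa^2/8$.

**A3. Comparison of chains.** The two marginal chains of a two-block Gibbs sampler have positive Markov operators with the same norm on mean zero functions (Liu, Wong and Kong, 1994). The norm of a Haar PX-DA operator is at most that of the underlying DA operator (Hobert and Marchev, 2008).

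**A4. Concentration** (see Meckes, 2019, Chapter 5). Let $r\ge3$. Give a finite product of copies of $SO(r)$ its Haar measure and the geodesic metric induced by the Hilbert–Schmidt norm. Its Ricci curvature is $(r-2)/4$. Consequently, every $L$-Lipschitz function $F$ satisfies $\log Ee^{t(F-EF)}\le2t^2L^2/(r-2)$ for all real $t$.

**A5. Maximum cut** (Berman and Karpinski, 1999). There is a constant $\zeta>0$ for which the following problem is NP-hard: given a cubic graph on $v$ vertices and a number $\kappa$, distinguish $\mathrm{maxcut}\ge\kappa$ from $\mathrm{maxcut}<\kappa-\zeta v$.

## B Proof of Lemma 4

*Case 1.* Here $a\le0$ and $\alpha>2$. Normalizing $g_\tau$ only adds a constant to $\Phi$, so let $\xi$ have the normalized law. Put $s=(E\xi^\alpha)^{1/\alpha}$ and $V=\xi/s$. Then $\Phi(1)=\alpha\log s$. Taking $t=-\log s$ in the definition of $f(1/2)$ gives
$$\Phi(1/2)-\Phi(1)\le2\log E(1+V)^\alpha-\alpha\log2.\tag{12}$$

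Choose $\gamma\in(-a,\alpha)$, which is possible because $a+\alpha=\nu/2>0$. As $\tau\to0$, the mass $L=g_\tau(\mathbb R_+)$ tends to infinity, while $\int z^\gamma g_\tau(dz)$ and $\int z^\alpha g_\tau(dz)$ have finite positive limits. Thus $EV^\gamma=O(L^{\gamma/\alpha-1})\to0$, so $V\to0$ in probability.

Since $EV^\alpha=1$, the variables $(1+V)^\alpha-V^\alpha\le\alpha(1+V)^{\alpha-1}$ are uniformly integrable. Hence $E(1+V)^\alpha\to2$, and the right side of (12) tends to $(2-\alpha)\log2<0$.

*Cases 2 and 3.* Here $0<a<1$, so $g_0(dz)=z^{a-1}e^{-z}dz$ is a finite measure. By (4), $\Phi_{g_\tau}\to\Phi_{g_0}$ uniformly as $\tau\to0$. It therefore suffices to prove that $\Phi_{g_0}''(1/2)>0$.

Write $\Psi=\Psi_{g_0}$, and let $t_*$ solve $\Psi'(t_*)=\alpha/2$. Then
$$\Phi_{g_0}''(1/2)=4\alpha-2\alpha^2/\Psi''(t_*),$$
so we need $\Psi''(t_*)>\alpha/2$.

Put $Y(s)=\int(z+s)^\alpha g_0(dz)$. Integrating the derivative of $z^ae^{-z}(z+s)^{\alpha-1}$ over $\mathbb R_+$ gives
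$$sY''=(a+\alpha-1+s)Y'-\alpha Y.$$
With $s=e^{-t}$, the function $\kappa(s)=sY'(s)/Y(s)=\alpha-\Psi'(t)$ is increasing in $s$, and
$$\Psi''(t)=s\kappa'(s)=\kappa(a+\alpha+s-\kappa)-\alpha s.$$
At $s_*=e^{-t_*}$ we have $\kappa=\alpha/2$, so $\Psi''(t_*)=(\alpha/2)(a+\alpha/2-s_*)$.

From now on, put $c=1-a\in(0,1)$ and $s=\alpha/2-c>0$. We need $s_*<s$, or equivalently $\kappa(s)>\alpha/2$. This is the inequality
$$\int_0^\infty(s-z)(z+s)^{\alpha-1}z^{a-1}e^{-z}\,dz>0.\tag{13}$$

Let $\psi(x)=2\log(1+x)-x$, $F(x)=e^{s\psi(x)}$ and $\rho(x)=(1+x)^2/(4x)$. The substitution $z=sx$ shows that the left side of (13) is a positive multiple of $\int_0^\infty F'\rho^c\,dx$. Define
$$\Delta_s(x)=F(x)-F(1/x)-1.$$
Then $\Delta_s(1)=-1$ and $\Delta_s(x)=O(x)$ as $x\to0$. Using $\rho(1/x)=\rho(x)$ and integrating by parts, we find
$$\int_0^\infty F'\rho^c\,dx=\int_0^1\Delta_s'\,\rho^c\,dx=-1+c\int_0^1\Delta_s\,\rho^{c-1}|\rho'|\,dx.\tag{14}$$

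For $0<x<1$ we have $\psi(x)>0$ and $\psi(x)-\psi(1/x)=2\log x-x+1/x>0$. So $\Delta_s(x)$ increases with $s$ and tends to infinity. In particular, for fixed $a$, once (13) holds for one value of $\alpha$ it holds for all larger values.

In Case 2 we have $a=1/2$ and $\alpha\ge9$, so it is enough to check $\alpha=9$ and $s=4$. If $\xi$ is standard normal, the left side of (13) is then a positive multiple of
$$E\{(8-\xi^2)(8+\xi^2)^8\}=\sum_{j=0}^8\binom8j8^{8-j}(2j-1)!!\,(7-2j)=11{,}598{,}375>0.$$

In Case 3 we have $c\ge\sigma/2$ and $s\ge(\nu-6)/4$. Since $\rho\ge1$, the last integral in (14) is at least
$$\int_0^1(\Delta_s)_+\frac{|\rho'|}{\rho}\,dx-\int_0^1(\Delta_s)_-|\rho'|\,dx,$$
which does not depend on $c$. The first integral tends to infinity with $s$, by monotone convergence. The second is non-increasing in $s$, and it is finite because $(\Delta_s)_-\le F(1/x)$. Hence (14) is positive once $\nu$ exceeds a constant $\nu_0(\sigma)$. □
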